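# Universality and Confounding in Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic programs that need not halt generate exactly the enumerable semi-measures. Icard asked whether this remains so when no random bit may directly cause two variables. This paper determines how much confounding such universality requires, for programs that have no hidden variables and obey the consistency rule of structural equation models. With finitely many variables, it is necessary and sufficient that every two of them share infinitely many bits. Thus the answer to the question is no, even with feedback, and yet no bit need be shared by three variables. If programs on $n$ variables are compiled into acyclic programs in which at most $d\ge2$ mechanisms read any bit, some probabilities must shrink by a factor of at least $2^{\lfloor n/400d\rfloor}$, and a factor of $2^{O(n/d)}$ suffices. In open worlds of variable size $N$, a computable bound $d(N)\ge 2$ on the direct effects of a bit is compatible with universality just in case $d(N)=\Omega(N)$.

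## 1 Motivation

Any distribution on finitely many discrete variables can be produced by a structural equation model (SEM) with independent error terms [5, 13]. One orders the variables and lets each sample its value, with private coins, from its conditional distribution given the earlier ones. For this reason no observed distribution can by itself force us to posit an unobserved common cause.

Icard [11] proposes that causal models be built from probabilistic programs, including programs that sometimes run forever. These generate all and only the enumerable semi-measures [10]. In discussing d-separation he considers the analogue of independent errors, that no random bit be a direct cause of two variables, and asks whether universality would survive [11, §3.2]. The following example shows why the classical argument does not settle the matter.

**Example 1.** We watch a program with outputs $X,Y$, and try to imitate it with one routine for $X$ and an independent routine for $Y$ given $X$. So far it has halted on each of $(1,0),\dots,(50,0)$ with probability $1/100$, and we have matched this. Our first routine gives some value $x$ probability at most $1/50$, so our second already answers $x$ with $0$ at least half the time. Now the remaining runs all halt on $(x,1)$. We must raise the probability of $x$ to at least $1/2$. Since a run that has halted cannot be recalled, $(x,0)$ then gets probability at least $1/4$.

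Common causes may therefore be needed for computational reasons. How many, and how widely shared? We assume throughout that all variables are observed and that programs are *consistent*: holding the other variables at the values they actually take leaves a variable unchanged. There are three main results.

1. With finitely many variables, universality holds exactly when every pair of variables shares infinitely many bits (Theorem 1). Necessity holds even for cyclic programs, while acyclic programs give sufficiency.
2. For acyclic programs on $n$ variables, letting at most $d\geq 2$ mechanisms read each bit has a definite price. A uniform compiler must lose at least $\lfloor n/400d\rfloor$ bits of probability on some outcome, and need lose only $O(n/d)$ (Theorem 2).
3. When the number $N$ of variables is itself random, no computable sublinear bound on the direct effects of a bit permits universality, whereas $\max(2,\lceil\varepsilon N\rceil)$ does for each rational $\varepsilon>0$ (Theorem 3).

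The closest earlier work is by Bauwens. Using Gács's theorem on the complexity of complexity [7] (see also [4]), he showed that partial computable models $X\to Y$ with independent noise fall short of universality by an unbounded factor, and that they differ from models $Y\to X$ [2, Prop. 2.5]. This already answers Icard's question for acyclic programs. He later found exponential gaps for several machines that take turns producing a sequence [3]. Together with Finner's inequality below, that result yields some exponential loss for each fixed $d$. What we add is that feedback does not restore universality, that pairwise confounding does, and the correct dependence on $d$ in both closed and open worlds. The noncomputable conditional distributions of [1] are a different phenomenon, as they involve continuous variables.

Section 2 fixes the definitions, and Sections 3 to 5 take up the three results in turn.

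## 2 Random Bits as Causes

As in [11], a *program* $\mathsf T$ is a Turing machine with natural-number variables $X_1,\dots,X_n$, initially $0$, together with work space and a sequence $r\in\{0,1\}^\omega$ of fair random bits. Write $P_{\mathsf T}(x)$ for the probability that it halts in state $x\in\mathbb N^n$. The functions $P_{\mathsf T}$ are exactly the *enumerable semi-measures*: those with total mass at most $1$ whose values are uniformly approximable from below [10]. We say $P'$ *dominates* $P$ if $P\le C\cdot P'$ for some constant $C$. A program that matches $P$ conditional on halting dominates $P$.

An intervention holds some variables fixed, so that attempts to write to them have no effect. Let $f_j(x_{-j},r)$ be the final value of $X_j$ when all other variables are held at $x_{-j}$. It is undefined if that run does not halt.

**Definition 1.** Bit $t$ is a *direct cause* of $X_j$ if, for some $x_{-j}$ and $r$, flipping $r_t$ changes $f_j(x_{-j},r)$, where becoming undefined counts as a change. Let $S_j$ be the set of such bits. The *width* of $\mathsf T$ is the largest number of sets $S_j$ containing a single bit.¹

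**Definition 2.** $\mathsf T$ is *consistent* if, whenever it halts in state $x$ on bits $r$, we have $f_j(x_{-j},r)=x_j$ for all $j$.

This is a special case of the composition axiom for SEMs [13]. It allows cycles, and it allows any method of searching for a solution to the equations. Our constructions will land in a much smaller class.

**Definition 3.** A *recursive* program is given by an ordering of the variables and partial computable *mechanisms* $g_j$ with oracle access to $r$. It executes the lines $X_j := g_j(X_{<j},r)$ in order, skipping any line whose variable is held fixed. It is *$d$-local* if, over all inputs, no bit is read by more than $d$ mechanisms.

A machine can tell whether a variable is held fixed by trying to write two different values to it (cf. [9]). For a recursive program $f_j=g_j$. So it is consistent, and if $d$-local it has width at most $d$.

**Example 2.** Without consistency, width would be no constraint. A program could sample an entire state, store its code in $X_1$, let each other variable copy its coordinate from $X_1$, and finally overwrite $X_1$ with the first coordinate. With lines skipped as above, this has width $1$ and can generate any enumerable semi-measure. But $X_2$ and $X_3$ may be dependent given $X_1$, which d-separates them, so the purpose of the restriction is defeated. A hidden variable could be used in the same way.

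> ¹ Holding *all* other variables fixed follows the definition of direct cause in [11, Def. 2]. The wording in [11, §3.2] allows any intervention, which would count indirect effects too and only make our negative results easier. We count changes in halting because otherwise a parity check on the bits could conceal every dependence.

### 2.1 Two Tools

First observe that $f_j(x_{-j},r)$ depends only on the bits in $S_j$. For suppose it has value $v$, and that $r'$ agrees with $r$ on $S_j$. Copy into $r'$ the finitely many bits read in the run on $r$. The resulting sequence gives value $v$, and it differs from $r'$ by finitely many flips outside $S_j$. So $r'$ gives $v$ as well.

We can therefore use *Finner's inequality* [6], which has been applied to causal networks in [14]. If each bounded measurable $h_j\ge0$ depends only on a certain set of bits, and no bit lies in more than $d$ of these sets, then
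$$\mathbb E\prod_j h_j\ \le\ \prod_j\big(\mathbb E\,h_j^{\,d}\big)^{1/d}. \tag{F}$$

The second tool is prefix complexity $K(v\mid z)$, about which we need the following standard facts [7, 12]. Write $\mathbf m(v\mid z)=2^{-K(v\mid z)}$. Logarithms are to base 2.

- **(K1)** The functions $\mathbf m(\cdot\mid z)$ are semi-measures, enumerable uniformly in $z$.
- **(K2)** Any such family $Q(\cdot\mid z)$ satisfies $Q(v\mid z)\le C\,\mathbf m(v\mid z)$, with $C$ independent of $v$ and $z$.
- **(K3)** $K(u\mid z)+K\big(v\mid u,K(u\mid z),z\big)\le K(u,v\mid z)+O(1)$.

In particular (K2) applies to the families $Q_j(v\mid x_{-j})=\Pr[f_j(x_{-j},r)=v]$ associated with any program.

## 3 Universality and Pairwise Confounding

Suppose we decide in advance which bits each variable may depend on.

**Theorem 1.** Let $n\ge2$ and let $B_1,\dots,B_n$ be decidable sets of bits. The following are equivalent.

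- (a) Every enumerable semi-measure on $\mathbb N^n$ equals $P_{\mathsf T}$ for a recursive program whose $j$th mechanism reads only bits in $B_j$.
- (b) Every enumerable semi-measure on $\mathbb N^n$ is dominated by $P_{\mathsf T}$ for a consistent program with $S_j\subseteq B_j$ for all $j$.
- (c) $B_i\cap B_j$ is infinite for all $i\neq j$.

In particular, consistent programs of width 1 are not universal, while 2-local recursive programs are. That (a) implies (b) is immediate. We prove that (b) implies (c) in §3.1, and that (c) implies (a) in §§3.2–3.4.

### 3.1 Feedback Does Not Replace Confounding

With private bits, the most that two variables can do is respond to one another. The following proposition shows that this is not enough.

**Proposition 1.** There is an enumerable semi-measure $\mu$ on $\mathbb N^2$ for which the ratio
$$\frac{\mu(x,y)}{\mathbf m(x\mid y)\,\mathbf m(y\mid x)}$$
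is unbounded.

*Proof.* Let $\mathbf m_s$ be a computable nondecreasing rational approximation to $\mathbf m$. Given a positive integer $C$, put $J=5C$ and $\gamma=(CJ)^{-1/2}$. Let $A_0=\{1,\dots,2^J\}$, and for nonempty $A\subseteq A_0$ define
$$\Psi_s(A)=\frac1{|A|}\sum_{x\in A}\ \sum_{y\in A_0\setminus A}\mathbf m_s(y\mid x)\ \le\ 1 .$$
We enumerate a semi-measure $\mu_C$ in rounds $t=0,\dots,J-1$. In round $t$ we have a set $A_t$ of size $a=2^{J-t}$, and proceed as follows.

1. Add mass $1/(Ja^2)$ to each ordered pair of distinct elements of $A_t$.
2. Wait for a new stage $s$ at which $\mathbf m_s(x\mid y)\,\mathbf m_s(y\mid x)>(\gamma/a)^2$ for all these pairs.
3. Let $A_{t+1}$ be a subset of $A_t$ of size $a/2$ maximizing $\Psi_s$.

Each round uses mass at most $1/J$.

Suppose the wait in round $t$ ends. Then $\mathbf m_s(x\mid y)+\mathbf m_s(y\mid x)>2\gamma/a$ for each pair. Hence the average over $x\in A_t$ of $\sum_{y\in A_t\setminus\{x\}}\mathbf m_s(y\mid x)$ exceeds $\gamma(a-1)/a$. Choose a random half $A\subset A_t$ and a random $x\in A$. Then $x$ is uniform in $A_t$, and given $x$, each other element of $A_t$ falls outside $A$ with probability $a/(2(a-1))$. It follows that
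$$\Psi_s(A_{t+1})\ \ge\ \mathbb E\,\Psi_s(A)\ \ge\ \Psi_s(A_t)+\gamma/2 .$$
As $\Psi_s$ is nondecreasing in $s$, completing all rounds would give it a value of at least $J\gamma/2=\sqrt5/2>1$. So some wait never ends. For some pair in that round,
$$\mathbf m(x\mid y)\,\mathbf m(y\mid x)\le \frac1{CJa^2}\le\frac{\mu_C(x,y)}C .$$
Now take $\mu=\sum_{h\ge1}2^{-h}\mu_{4^h}$. □

*Proof that (b) implies (c).* Suppose, say, that $B_1\cap B_2$ has just $s$ elements, and let $\mathsf T$ be consistent with $S_j\subseteq B_j$. If $\mathsf T$ outputs $(x,y,0,\dots,0)$, then $f_1$ returns $x$ and $f_2$ returns $y$ at that state. Given the $s$ shared bits these two events are independent, and conditioning on those bits multiplies the probability of each by at most $2^s$. By (K2),
$$P_{\mathsf T}(x,y,0,\dots,0)\le 4^s\,Q_1(x\mid y,0,\dots,0)\,Q_2(y\mid x,0,\dots,0)=O\big(\mathbf m(x\mid y)\,\mathbf m(y\mid x)\big).$$
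So $P_{\mathsf T}$ does not dominate the semi-measure that gives $(x,y,0,\dots,0)$ mass $\mu(x,y)$. □

Mixing this counterexample with a point mass gives one whose halting probability is as close to 1 as we like.

### 3.2 A Chain Rule with Short Hints

Fact (K3) identifies what a later mechanism is missing. Besides the earlier values it needs their complexities, which we will call *hints*. We shall see that a mechanism producing a value of complexity $k$ can send about $k$ bits to later mechanisms at constant cost. A mechanism with small $k$ thus cannot afford to inform everyone. We first show that it is enough to inform those within distance $k^{1/3}$.

Let $n$ be a power of two. The *dyadic intervals* are obtained from $[1,n]$ by repeated halving. Given a program code $e$, a state $x$, and hints $\kappa\in\mathbb N^n$, assign a *context* $z_I$ to each dyadic interval. Put $z_{[1,n]}=\langle e,[1,n]\rangle$. If $I$ has left half $L$ and right half $R$, put
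$$z_L=\langle z_I,L\rangle,\qquad z_R=\langle z_I,R,x_L,s_I\rangle,\qquad\text{where }\ s_I=\sum_{i\in L,\ \kappa_i\ge|I|^3}\kappa_i .$$
Write $z_j$ for $z_{\{j\}}$. Since $j-i<|I|$ whenever $i,j\in I$, we have:

> (∗) The context $z_j$ is computable from $e$, $n$, $j$, the values $x_{<j}$, and the list of pairs $(i,\kappa_i)$ with $i<j$ and $\kappa_i\ge(j-i)^3$.

**Proposition 2.** Given $e$ and $x$, define $\kappa_j=K(x_j\mid z_j)$ successively for $j=1,\dots,n$. Then
$$\sum_j\kappa_j\le K(x\mid z_{[1,n]})+c_0n$$
for an absolute constant $c_0$.

*Proof.* Let $D_I=\sum_{i\in I}\kappa_i-K(x_I\mid z_I)$. All implied constants below are absolute. For singletons $|D_I|=O(1)$.

For every $I$ we have $D_I\ge-O(1)$. Indeed, concatenate shortest programs for $x_i$ given $z_i$, for $i\in I$ in order. Given $z_I$, this is a self-delimiting description of $x_I$. Decoding each program reveals both $x_i$ and its length $\kappa_i$, from which the next context can be computed.

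Now let $I$ have halves $L,R$, and put $\ell=K(x_L\mid z_L)$. The hints omitted from $s_I$ sum to at most $|I|^4$, so
$$|\ell-s_I|\le|D_L|+|I|^4 .$$
From $z_R$ and the integer $\ell-s_I$ we can compute $x_L$, $\ell$ and $z_L$. Therefore
$$K(x_R\mid z_R)\le K(x_R\mid x_L,\ell,z_L)+2\log\big(|D_L|+|I|^4\big)+O(1).$$
By (K3), and because $z_L$ contains $z_I$,
$$\ell+K(x_R\mid x_L,\ell,z_L)\le K(x_I\mid z_I)+O(1).$$
Together these give
$$D_I\le D_L+D_R+2\log\big(|D_L|+|I|^4\big)+O(1).$$

Let $\Delta_t$ be the supremum of $|D_I|$ over all $n,e,x$ and all $I$ of size $2^t$. We have shown that
$$\Delta_t\le2\Delta_{t-1}+2\log(\Delta_{t-1}+16^t)+O(1).$$
Since $\log(a+b)\le a+\log b$ for $a\geq 0$ and $b\ge2$, we get $\Delta_t\le4\Delta_{t-1}+O(t)$, and so $\Delta_t=O(4^t)$. Substituting this inside the logarithm gives $\Delta_t\le2\Delta_{t-1}+O(t)$. As $\sum_t t2^{-t}$ converges, $\Delta_t=O(2^t)$. □

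### 3.3 Sending Hints through Common Causes

A mechanism cannot write on the random bits it shares with another. It can, however, favor values for which those bits already spell the desired message. The same use of rejection sampling is familiar from steganography [8].

**Proposition 3.** There is an absolute constant $c$ with the following property. For $2\le d\le n$ there are an integer $C\le2^{cn/d}$ and a computable map sending each program $\mathsf T$ on $n$ variables to a $d$-local recursive program $\mathsf T'$ with $P_{\mathsf T'}=P_{\mathsf T}/C$. For $d=2$, the program $\mathsf T'$ uses independent random tapes $U_{ij}$ for $i\le j$, with $U_{ij}$ read only by mechanisms $i$ and $j$.

*Proof.* First let $d=2$ and let $n$ be a power of two. Let $e$ be the code of $\mathsf T$.

*Messages.* For $i<j$, divide $U_{ij}$ into infinitely many tapes, one for each $v\in\mathbb N$, and use these to generate independent *messages* $M_{ij}(v)\in\mathbb N\cup\{*\}$. For each $k\in\mathbb N$ let
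$$\Pr[M_{ij}(v)=k]=\frac{2^{-(j-i)}}{(k+1)(k+2)}\quad(j<n),\qquad \Pr[M_{in}(v)=k]=\frac1{(k+1)(k+2)} .$$
For $j<n$ the remaining probability $1-2^{-(j-i)}$ goes to the blank message $*$.

Say that $(v,k)$ *fits* at $i$ if, for every $j>i$,
$$M_{ij}(v)=\begin{cases}k&\text{if } j=n\text{ or }k\ge(j-i)^3,\\ *&\text{otherwise.}\end{cases}$$
The probability $q_i(k)$ of fitting is a computable rational. With $\tau=\lfloor k^{1/3}\rfloor$, and using $\prod_{t\ge1}(1-2^{-t})>1/4$,
$$q_i(k)\ \ge\ \tfrac14\,2^{-\tau^2}(k+2)^{-2(\tau+1)} .$$
The right side is $2^{-o(k)}$. So there is an absolute rational $a\in(0,1]$ with $q_i(k)\ge a2^{-k}$ for all $n,i,k$.

*Selection.* Given a context $z$, mechanism $i$ lists without repetition the pairs $(v,k)$ with $k\ge K(v\mid z)$. For each pair that fits, it lays down an interval of length
$$\frac{a2^{-k}}{8\,q_i(k)}\ \le\ \frac18,$$
placing these intervals end to end from $0$. It draws a uniform $\xi\in[0,1]$ from $U_{ii}$ and *selects* the pair whose interval contains $\xi$. If there is no such pair it runs forever.

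Let $\pi_i(v,k\mid z)$ be the probability of selecting a listed pair $(v,k)$. This is a rational that we can compute once the pair is listed, since it involves only the finitely many fitting events up to that point. We claim that
$$\pi_i(v,k\mid z)\ge a2^{-k}/16. \tag{1}$$
By (K1), the sum of $2^{-k}$ over all listed pairs is at most $2$. If $i=n$, every pair fits and the intervals have total length at most $1/4$, so (1) holds. If $i<n$, condition on $(v,k)$ fitting. No other pair with the same $v$ then fits, because $M_{in}(v)=k$, and pairs with other values of $v$ are unaffected. The expected length of the preceding intervals is thus at most $1/4$. By Markov's inequality, with probability at least $1/2$ that length is at most $1/2$, and the interval for $(v,k)$ then lies inside $[0,1]$. Multiplying $q_i(k)$, $1/2$, and the length of the interval gives (1).

*The run.* Mechanism $j$ reads the messages $M_{ij}(X_i)$ for $i<j$, treats the numerical ones as hints, and computes $z_j$ by (∗). It then selects a pair $(x_j,\kappa_j)$. If $j<n$ it returns $x_j$. Since selected pairs fit, each mechanism receives the true hints required by (∗), and mechanism $n$ receives all of them.

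Call $\kappa$ a *route* to $x$ if $\kappa_j\ge K(x_j\mid z_j)$ for every $j$, with contexts computed from $x$ and $\kappa$. The routes to $x$ can be enumerated uniformly in $x$. For a fixed context, the selection at $j$ uses only the tapes $U_{jj'}$ with $j'\ge j$, and these are disjoint for different $j$. So the run selects $x$ along route $\kappa$ with probability
$$\pi(x,\kappa)=\prod_j\pi_j(x_j,\kappa_j\mid z_j).$$
For the route supplied by Proposition 2, inequality (1) gives
$$\pi(x,\kappa)\ \ge\ (a/16)^n\,2^{-c_0n}\,\mathbf m(x\mid z_{[1,n]})\ \ge\ P_{\mathsf T}(x)/C, \tag{2}$$
where $C=2^{c_1n}$ for an absolute integer $c_1$. Here we applied (K2) to the family of all $P_{\mathsf T}$, indexed by $e$ and $n$.

*Removing the excess.* After its selection, mechanism $n$ knows $x$ and $\kappa$. It enumerates the routes $\kappa^1,\kappa^2,\dots$ to $x$, without repetition, until it finds $\kappa=\kappa^t$. Let $\alpha$ be the number
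$$\frac{P_{\mathsf T}(x)/C-\sum_{s<t}\pi(x,\kappa^s)}{\pi(x,\kappa^t)},$$
clipped to $[0,1]$. This is approximable from below. The mechanism draws a fresh private uniform $\xi'$, and returns $x_n$ if and when it sees that $\xi'<\alpha$. Summing over routes and using (2),
$$P_{\mathsf T'}(x)=\min\Big(P_{\mathsf T}(x)/C,\ \sum_t\pi(x,\kappa^t)\Big)=P_{\mathsf T}(x)/C .$$

*General $n$ and $d$.* Divide the variables into consecutive groups of size $\lfloor d/2\rfloor$, the last possibly smaller. Append empty groups until the number of groups is a power of two, which leaves at most $8n/d$ groups. Treat each group as one variable, an empty group being constant, and apply the construction above. Each member of a group runs the group's mechanism, on the same bits, and keeps its own coordinate. Members of the last nonempty group also run the mechanisms of the empty groups, and return only if these halt. Each tape is then read by at most two groups, and so by at most $d$ mechanisms. □

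### 3.4 Exact Universality

It remains to remove the factor $C$. This step uses finitely much information about the target that cannot be computed from its code. Theorem 2 will show that, for large $n$, no uniform method could do it with 2-local programs.

*Proof that (c) implies (a).* Cycle through the pairs $i\le j$, each time choosing an element of $B_i\cap B_j$ larger than all those chosen so far. This provides disjoint, infinite, decidable tapes $U_{ij}\subseteq B_i\cap B_j$. Let $P$ be an enumerable semi-measure.

Suppose $P$ has mass $1$. The probability of a decidable event and that of its complement are both approximable from below, so both are computable. The conditional distributions are then computable wherever defined, and the classical construction works with private bits.

Otherwise choose a rational $\theta\in(0,1)$ such that $(1-\theta)^{n-1}$ exceeds the mass of $P$. Let $C$ be given by Proposition 3 for $d=2$. By going far enough in the enumeration of $P$, write $P=P_0+P_1$, where $P_0$ is rational with finite support and $P_1$ is enumerable with mass at most $\theta^{n-1}/C$.

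Let mechanism $1$ share with each other mechanism a coin that shows 1 with probability $\theta$. It runs forever unless these $n-1$ coins agree. Otherwise each mechanism learns the common value from its own coin, and they proceed on fresh bits as follows.

- On value $0$ they generate the finite rational semi-measure $P_0/(1-\theta)^{n-1}$ by the classical construction, with mechanism $1$ running forever on the missing mass.
- On value $1$ they run the program that Proposition 3 provides for the enumerable semi-measure $CP_1/\theta^{n-1}$. This generates $P_1/\theta^{n-1}$.

The resulting program generates $P_0+P_1=P$. □

### 3.5 A Note on Markov Equivalence

Classically, acyclic graphs with the same skeleton and unshielded colliders admit the same distributions [15]. Proposition 1 extends Bauwens's two-variable asymmetry [2] to a general failure of this principle for programs.

A *diagram* $G$ is a directed acyclic graph on the variables together with some bidirected edges. A *$G$-program* is a recursive program whose mechanisms read no variables but their parents, and in which two mechanisms read a common bit only if joined by a bidirected edge. A diagram is *bow-free* if no pair is joined by edges of both kinds.

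**Proposition 4.** For every diagram $G$ there is a $G$-program $\mathsf T$ with the following property. If some $H$-program dominates $P_{\mathsf T}$, then $H$ contains every bidirected edge of $G$, and for every arrow $i\to j$ of $G$ it contains $i\to j$ or $i\leftrightarrow j$. In particular, distinct bow-free diagrams generate distinct classes of semi-measures.

*Proof.* Give each variable one coordinate for each incident edge, and use an independent sample $(x,y)$ from $\mu$ for each edge. For $i\leftrightarrow j$, both mechanisms draw the sample from common bits, with $X_i$ recording $x$ and $X_j$ recording $y$. For $i\to j$, mechanism $i$ draws it privately and records $(x,y)$, and $X_j$ copies $y$.

Consider one edge, and fix the samples for the others at values of positive probability. The resulting states have probability proportional to $\mu(x,y)$. If $H$ lacks $i\leftrightarrow j$, an $H$-program gives such a state probability at most $Q_iQ_j$, and $Q_i=O(\mathbf m(x\mid y))$ by (K2). If the edge is bidirected, then likewise $Q_j=O(\mathbf m(y\mid x))$. If it is an arrow missing from $H$, then $Q_j$ is an enumerable semi-measure in $y$ alone, and the same bound holds. In either case domination contradicts Proposition 1. □

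## 4 The Price of Locality

A *compiler with loss $C$* is a computable map $\mathsf T\mapsto\mathsf T'$ on programs with $n$ variables such that $P_{\mathsf T'}\ge P_{\mathsf T}/C$ for every $\mathsf T$. By Theorem 1, no compiler into consistent programs of width 1 has finite loss when $n\geq 2$. From width 2 onward, Proposition 3 has the right exponent for recursive programs.

**Theorem 2.** Let $2\le d\le n$. There is a compiler into $d$-local recursive programs with loss $2^{O(n/d)}$, which moreover preserves the distribution conditional on halting. Every compiler into $d$-local recursive programs has loss at least $2^{\lfloor n/400d\rfloor}$, even on semi-measures over binary variables.

The lower bound uses a tree of revised guesses, as in [3]. We wait until many mechanisms have nearly committed themselves to $0$, and then ask one of them for a $1$. The new difficulty is that shared bits might make several of these unlikely requests succeed together. We prevent this by carrying a weight function down the tree.

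*Proof.* The upper bound is Proposition 3. For the lower bound put $\ell=400d$ and $b=\lfloor n/\ell\rfloor$. From a recursive program $\mathsf T'$ we shall effectively construct an enumerable semi-measure $P$ on $\{0,1\}^n$ such that, if $\mathsf T'$ is $d$-local, some $x$ has
$$P(x)=2^{-b}\qquad\text{and}\qquad P_{\mathsf T'}(x)\le4^{-b}. \tag{3}$$
This suffices. Given a compiler, the recursion theorem provides a program $\mathsf T$ that generates the semi-measure constructed from its own compiled version $\mathsf T'$.

*Construction.* Number the variables in the order used by $\mathsf T'$, and cut the first $b\ell$ of them into $b$ blocks of length $\ell$. We *visit* certain binary strings $u$ made of whole blocks. With each we compute a function $F_u(r)\ge0$ that takes rational values, depends on finitely many bits, and has $\mathbb E F_u\le1$. We start with the empty string and the constant function $1$.

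On visiting $u$ with fewer than $b$ blocks, immediately visit $u0^\ell$, with the same function. For $1\le i\le\ell$, let $W_i^s$ be the set of $r$ on which mechanism $|u|+i$, given input $u0^{i-1}$, has not returned $0$ within $s$ steps. In parallel with everything else, search for $s$ with
$$\sum_i\Pr(W_i^s)<3d .$$
If one is found, call $u$ *triggered*, fix $W_i=W_i^s$, and put
$$\rho_u=\frac1\ell\sum_i\mathbf 1_{W_i}.$$
With the convention $0/0=0$, the average over $i$ of the functions $F_u\mathbf 1_{W_i}/\rho_u$ is at most $F_u$. So we can find an $i$ for which this function has expectation at most $1$. Visit $u\,0^{i-1}1\,0^{\ell-i}$, with that function.

At most $2^b$ strings of $b$ blocks are ever visited. Let $P$ give mass $2^{-b}$ to each, padded with zeros to length $n$.

*Verification.* Descend from the root, taking the second child of each triggered string and the first child of each untriggered one. Let $x$ be the resulting leaf, and let $E$ be the event that $\mathsf T'$ outputs $x$. On $E$, the chosen mechanism in each triggered block returns $1$, so $r$ lies in the corresponding $W_i$. Hence $F_x\prod_u\rho_u=1$ on $E$, where the product is over the triggered strings on the path. By the Cauchy–Schwarz inequality,
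$$\Pr(E)^2\ \le\ \mathbb E[F_x]\cdot\mathbb E\Big[\mathbf 1_E\prod_u\rho_u\Big]\ \le\ \mathbb E\Big[\mathbf 1_E\prod_u\rho_u\Big].$$
We bound the last integrand by a constant times a product of functions $h_i$, one for each mechanism in each block, and apply (F) to the whole product. Each function will depend only on bits that its mechanism reads.

For the block following a triggered $u$, let $h_i=2^{\mathbf 1_{W_i}/d}$. Since $t\le2^t$,
$$\rho_u=\frac1{400}\cdot\frac1d\sum_i\mathbf 1_{W_i}\ \le\ \frac1{400}\prod_i h_i .$$
As $\mathbb E h_i^d=1+\Pr(W_i)$, the block contributes a factor of at most $e^3/400<1/16$.

For the block following an untriggered $u$, let $h_i$ indicate that mechanism $|u|+i$ returns $0$ on input $u0^{i-1}$. Then $h_i=1$ on $E$. Because the search never succeeded, $\sum_i(1-\mathbb Eh_i)\ge3d$. The block therefore contributes $\prod_i(\mathbb Eh_i)^{1/d}\le e^{-3}<1/16$.

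Thus $\Pr(E)^2\le16^{-b}$, which is (3). □

## 5 Open Worlds

One attraction of programs is that the number of individuals need not be fixed in advance [11, §4]. Let a *world* be a tuple $(N,x_1,\dots,x_N)$, stored as $X_0=N$, $X_j=x_j$ for $1\le j\le N$, and $X_j=0$ thereafter. Definitions 1 and 2 carry over, with interventions assigning nonzero values to only finitely many variables. The *width at $N$* is the largest number of variables among $X_1,\dots,X_N$ of which a single bit is a direct cause, counting only interventions that set $X_0=N$.

Pairwise confounding suffices for each size separately. It does not suffice for all sizes at once.

**Theorem 3.** Let $d:\mathbb N\to\mathbb N$ be computable, with $d(N)\ge2$. Every enumerable semi-measure on worlds is generated by a consistent program of width at most $d(N)$ at each $N$ if and only if
$$\inf_{N\ge1}d(N)/N>0 .$$
If the infimum is $0$, some enumerable semi-measure on worlds with binary $x_j$ is not even dominated by such a program.

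*Proof.* Suppose $d(N)\ge\varepsilon N$ for all $N$, with $\varepsilon>0$, and fix an integer $b\ge4/\varepsilon$. Divide $X_1,\dots,X_N$ into $b$ consecutive groups of size at most $\lceil N/b\rceil$, with any empty groups last. A world is now described by $b+1$ variables, namely $N$ and the codes of the groups. By Theorem 1, any enumerable semi-measure on these is generated by a 2-local recursive program.

Our program assigns $X_0$ and then $X_1,\dots,X_{X_0}$ in order, skipping variables held fixed. Each variable runs its group's mechanism and keeps its own coordinate. The last variable $X_N$ also runs the mechanisms of the empty groups, and returns only if they halt. This program is consistent and generates the given semi-measure. Its width at $N$ is at most $2\lceil N/b\rceil$. That is at most $2$ when $N\le b$, and at most $4N/b\le\varepsilon N$ otherwise.

Now suppose the infimum is $0$. Effectively list all pairs $(\mathsf T_h,C_h)$, for $h\ge1$, of a program and a positive integer. Put $w_h=2^{-h-1}$ and $\eta_h=w_h/C_h$. Compute increasing numbers $N_h$ with
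$$\eta_h^{\,d(N_h)/N_h}>1-\eta_h .$$
Give mass $w_h$ to the world $o=(N_h,0,\dots,0)$. Then search for $j\in\{1,\dots,N_h\}$ such that, for $\mathsf T_h$,
$$Q_j(0\mid o_{-j})>1-\eta_h .$$
If one is found, give mass $w_h$ also to the world $o'$ obtained from $o$ by setting $x_j=1$. Doing this for all $h$ defines an enumerable semi-measure $P$.

Suppose $\mathsf T_h$ is consistent, obeys the width bound, and satisfies $P\le C_hP_{\mathsf T_h}$. Consistency and (F) give
$$\eta_h\le P_{\mathsf T_h}(o)\le\prod_{j=1}^{N_h}Q_j(0\mid o_{-j})^{1/d(N_h)} .$$
Some $Q_j(0\mid o_{-j})$ is then at least $\eta_h^{\,d(N_h)/N_h}$, so the search succeeds. For the $j$ it finds, $o'_{-j}=o_{-j}$, and consistency gives
$$P_{\mathsf T_h}(o')\le Q_j(1\mid o_{-j})<\eta_h=P(o')/C_h .$$
This is a contradiction. □

## 6 Conclusion

For ordinary SEMs, assuming independent errors costs nothing in observational expressive power. For consistent programs without hidden variables it has a cost, and the results above say what must be given back. A fixed finite set of variables needs a common cause for every pair, and nothing larger. In an open world, any computable limit on common causes must let them reach a constant fraction of the population. These demands remain however many arrows are drawn among the observed variables.

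Two limits on the results deserve mention. First, they concern programs that may fail to halt, the setting defended in [10]. On finitely many variables, an almost-surely halting program can always be rewritten with private bits. Our constructions also make no attempt to preserve running time.

Second, while the impossibility results in Theorems 1 and 3 cover all consistent programs, the exponential lower bound of Theorem 2 is proved only for recursive ones. Feedback cannot make the loss finite at width 1. Whether it can lower the exponent $n/d$ at larger widths remains open.
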